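\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{defs}{Definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{fact}[lem]{Fact}
\newcommand{\U}{\mathcal{U}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Tight $e/(e-1)$ Prophet Inequality for Scheduling Crowdsourcing Tasks with Exponential Meeting Times and Arbitrary Feedback Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies online task scheduling in mobile social networks. A requester holds indivisible tasks with arbitrary weights and service times. It meets $m$ crowd workers of equal speed at independent exponential times with known rates, and decides irrevocably at each first meeting which tasks to hand over. Each worker returns results after a feedback delay that is independent of the meeting times and has an arbitrary known mean. We give a deterministic polynomial-time online algorithm whose expected total weighted completion time is at most $\frac{e}{e-1}\approx 1.582$ times that of a prophet who knows all first meeting times in advance. No online algorithm, even a randomized one, has a smaller ratio. Earlier work treats the symmetric case, in which each worker's mean feedback delay equals its mean meeting time. In that case the best ratio lies between $1.225$ and $1.582$, whereas the existing CosMOS algorithm has ratio at least $2$. If, in the symmetric case, the feedback delays are independent exponentials and the benchmark foresees them too, the best ratio is $\Theta(\sqrt m)$, and our algorithm attains this order. Finally, we prove that the approximation ratio of the offline Largest-Ratio-First algorithm is exactly $\frac{3+\sqrt5}{4}\approx 1.309$.

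\medskip\noindent
\textbf{Key words:} Mobile Crowdsourcing, Task Scheduling, Online Algorithm, Prophet Inequality
\end{abstract}

\section{Introduction}\label{sec:intro}
A mobile user with more sensing or computing tasks than one device can handle may pass them to acquaintances in a mobile social network (MSN). This user is the \textit{requester} $u_0$, and the acquaintances are the \textit{crowd workers} $u_1,\ldots,u_m$. Tasks change hands only when two devices happen to meet. At each meeting, the requester must therefore choose between lengthening the queue of the worker at hand and waiting for other workers whose arrival times are unknown.

The basic question in this setting is how much the requester loses by not knowing the future meetings. We answer it for the total weighted completion time, assuming workers of equal speed and independent exponential meeting times. When the mean feedback delays are arbitrary, the worst-case loss is exactly a factor of $\frac{e}{e-1}$. A single task already forces this factor. Our main theorem shows that having many tasks, with different weights and different indivisible lengths, adds nothing to it, and neither does the restriction to polynomial time.

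\subsection{Related Work}
Xiao \textit{et al.}~\cite{Xiao2015} studied task assignment in MSNs for the average completion time. Zhang \textit{et al.}~\cite{Zhang2025} added weights and proposed the offline Largest-Ratio-First (LRF) algorithm and its online version, CosMOS. Chen~\cite{Chen2025} found an error in their analysis, proved the ratio $\max\{\frac32,\frac{w_{max}\lambda_{max}}{w_{min}\lambda_{min}}\}$ for LRF in terms of the extreme weights and meeting rates, and asked whether a better ratio holds. Chen~\cite{Chen2026} later improved it to $\max\{\frac32,\frac{\lambda_{max}}{\lambda_{min}}\}$, gave offline algorithms for unrelated workers, and left the extension to stochastic contact processes as future work. The online algorithms of~\cite{Zhang2025,Chen2025,Chen2026} rerun an offline algorithm at each meeting. They are compared with a scheduler that knows all meeting times, and the stated ratios depend on the numerical data of the instance.

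For identical machines that are all available at time zero, Eastman \textit{et al.}~\cite{Eastman1964} gave the basic lower bound on the optimum. Kawaguchi and Kyan~\cite{KK1986} showed that LRF has ratio $\frac{1+\sqrt2}{2}$ there, and Schwiegelshohn~\cite{Schw2011} simplified their proof. In the models of Stein and Zhong~\cite{Stein2020} and Buchem \textit{et al.}~\cite{Buchem2024}, the number of machines is uncertain but is revealed all at once.

A prophet inequality compares an online algorithm with the expected optimum in hindsight. For cost minimization no constant ratio exists in general, even for choosing one of several i.i.d.\ costs~\cite{Esf2017}. Positive results restrict the distribution~\cite{Livanos2022} or allow extra choices~\cite{Azar2026}. The closest result to ours is due to Samuel-Cahn~\cite{SC1992}. For choosing one of a sequence of i.i.d.\ rewards in $[0,1]$ with a fixed cost per observation, she proved that the prophet's additive advantage is less than $1/e$, and that this constant is sharp. The one-task case of our theorem is a continuous-time relative of her result. Our two thresholds follow the sequential assignment recursion of Derman \textit{et al.}~\cite{DLR1972}, and our lower bound on the prophet adapts the mean busy time technique (see~\cite{Goemans2002}).

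\subsection{Our Contributions}
All results concern workers of equal speed. The online results assume independent exponential meeting times, known parameters, and tasks that are neither reassigned nor replicated.

\begin{itemize}
\item We give a deterministic online algorithm, using polynomially many arithmetic operations and exponentials, that is $\frac{e}{e-1}$-competitive against a prophet who knows all first meeting times (Theorem~\ref{thm:main}). With arbitrary mean feedback delays, this ratio is optimal (Theorem~\ref{thm:lower}).

\item In the symmetric model of~\cite{Zhang2025,Chen2025}, the same guarantee holds, and every online algorithm has ratio at least $\frac{2e}{2e-1}$. CosMOS has ratio at least $2$ there (Theorem~\ref{thm:cosmos}).

\item In the symmetric model with independent exponential feedback delays, the best ratio against a scheduler that also foresees those delays is $\Theta(\sqrt m)$, and our algorithm attains this order (Theorem~\ref{thm:omni}). Hence the benchmark of~\cite{Chen2025} admits no constant ratio.

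\item We show that the approximation ratio of offline LRF is exactly $\frac{3+\sqrt5}{4}$ (Theorem~\ref{thm:lrf}), which answers the question in~\cite{Chen2025}.
\end{itemize}

The main difficulty is that uncertainty alone already costs the full factor $\frac{e}{e-1}$. No further factor is available for turning divisible work into indivisible tasks. We therefore split the prophet's completion times at the moment its first worker becomes available, or at a fixed threshold if that comes sooner. The part before this moment is handled by a one-task argument. For the part after it, we show that the online algorithm falls behind by at most one worker. This leaves enough room to pay for indivisibility.

\subsection{Organization}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:lrf} analyzes LRF and CosMOS, and is independent of the later sections. Section~\ref{sec:alg} presents the new algorithm, and Section~\ref{sec:analysis} proves its competitive ratio. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes.

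\section{Notation and Preliminaries}\label{sec:prelim}
We use the model of~\cite{Zhang2025,Chen2025}, but allow general feedback delays. The requester has tasks $\mathcal S=\{s_1,\ldots,s_n\}$, where $s_i$ has service time $\tau_i>0$ and weight $w_i>0$. The tasks are indexed so that $\frac{w_1}{\tau_1}\geq\cdots\geq\frac{w_n}{\tau_n}$. Let $P_i=\tau_1+\cdots+\tau_i$ and $P_0=0$. The set of crowd workers is $\U=\{u_1,\ldots,u_m\}$. We identify tasks and workers with their indices, and write $V-j=V\setminus\{j\}$ and $x^+=\max\{x,0\}$.

The requester first meets $u_j$ at time $T_j$. These times are independent, and $T_j$ is exponential with rate $\lambda_j>0$. Worker $u_j$ has a feedback delay $T'_j\geq0$ with finite mean $d_j$, and the vector $T'$ is independent of the vector $T$. If $s_i$ is given to $u_j$ behind tasks of total service time $\ell$, its completion time is
\[
C_i=T_j+\ell+\tau_i+T'_j .
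\]
The objective is the expectation of $WCT=\sum_i w_iC_i$. In the \textit{symmetric model}, results are returned at another meeting, so $d_j=1/\lambda_j$. Other values of $d_j$ cover, for example, a worker who can upload results directly.

An \textit{online algorithm} knows the tasks and all $\lambda_j$ and $d_j$. At time $T_j$ it gives $u_j$ an ordered, possibly empty, batch of unassigned tasks, based on the first meetings so far. Every task must be assigned exactly once.

For $x\in\mathbb R^m_{\geq0}$, let $\OPT(x)$ be the minimum total weighted completion time on $m$ identical machines when machine $j$ is available from time $x_j$. If a schedule does not depend on $T'$, replacing each $T'_j$ by $d_j$ preserves its expected cost. Worker $u_j$ then acts as a machine that is available from time
\[
r_j=T_j+d_j .
\]

\begin{defs}
(Competitive Ratio). The \textit{prophet} knows $T$ and has expected cost $E[\OPT(r)]$. The \textit{omniscient scheduler} knows both $T$ and $T'$ and has expected cost $E[\OPT(T+T')]$. An online algorithm is $c$-competitive against a benchmark if, on every instance, $E[WCT]$ is at most $c$ times the expected cost of that benchmark.
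\end{defs}

We use the following fact, which is summation by parts.
\begin{fact}\label{fact:abel}
If $a_1\geq\cdots\geq a_n\geq0$ and $\sum_{i\leq k}x_i\leq\sum_{i\leq k}y_i$ for all $k$, then $\sum_ia_ix_i\leq\sum_ia_iy_i$.
\end{fact}

Table~\ref{tab:notation} lists further notation.

\begin{table}[!ht]
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{||c|p{4.9in}||}
\hline
$\alpha,\beta,\gamma$ & $\alpha=\frac{e}{e-1}$, $\beta=\frac1\alpha=1-\frac1e$, $\gamma=\frac2e$. Note that $\alpha\gamma=2(\alpha-1)=1.1639\ldots$\\ \hline
$F_j(x)$ & $\Pr[r_j\leq x]=1-e^{-\lambda_j(x-d_j)^+}$.\\ \hline
$G_V(x)$ & $\sum_{j\in V}F_j(x)$, the expected number of workers of $V\subseteq\U$ available by time $x$.\\ \hline
$\Lambda_V(x)$ & $\sum_{j\in V}\lambda_j(x-d_j)^+$, so that $\Pr[\min_{j\in V}r_j>x]=e^{-\Lambda_V(x)}$.\\ \hline
\end{tabular}
\end{table}

\section{Largest-Ratio-First Based Task Scheduling}\label{sec:lrf}

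\subsection{Offline Task Scheduling}
Given available times $x_j\geq0$, LRF appends $s_1,\ldots,s_n$ in turn to a worker that becomes free earliest. The offline problem of~\cite{Zhang2025,Chen2025} is the case $x_j=2/\lambda_j$. The following theorem determines the approximation ratio. The first step of its proof, the reduction to $w_i=\tau_i$, is standard~\cite{KK1986,Schw2011}.

\begin{thm}\label{thm:lrf}
For all available times $x$, we have $WCT_{LRF}\leq\frac{3+\sqrt5}{4}\OPT(x)$. The constant is best possible, even if all $x_j$ are positive.
\end{thm}
\begin{proof}
Let $\kappa=\sqrt5-2$, so that $\frac1{1-\kappa}=\frac{3+\sqrt5}4$. Let $C_i$ and $C_i^*$ be the completion times under LRF and in an optimal schedule. Fix $k$, and let all sums over tasks range over $i\leq k$. Put $B=\sum_i\tau_iC_i$, $B^*=\sum_i\tau_iC_i^*$ and $Q=\sum_i\tau_i^2$. By Fact~\ref{fact:abel} with $a_i=w_i/\tau_i$, it suffices to prove $(1-\kappa)B\leq B^*$.

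Let $z$ be the start time of $s_k$ under LRF, and put $h_j=(z-x_j)^+\leq z$ and $o_i=(C_i-z)^+$. Every worker with $x_j<z$ is busy throughout $[x_j,z]$, and each of the first $k$ tasks starts by time $z$. Hence $o_i\leq\tau_i$ and $P_k=\sum_jh_j+\sum_io_i$. Since $\tau_iC_i=\int_{C_i-\tau_i}^{C_i}y\,dy+\tau_i^2/2$, we have
\begin{equation}\label{eq:B}
B=\sum_j\Big(zh_j-\frac{h_j^2}2\Big)+\sum_i\Big(zo_i+\frac{o_i^2}2\Big)+\frac Q2 .
\end{equation}
Let $L_j$, $O_j$ and $R_j$ be the sums of $\tau_i$, $o_i$ and $o_i^2$ over the tasks $i\leq k$ that the optimal schedule gives to $u_j$. Then $O_j\leq L_j$ and $R_j\leq O_j^2$. Since $x_j\geq z-h_j$,
\[
B^*\geq\sum_j\Big(x_jL_j+\frac{L_j^2}2\Big)+\frac Q2\geq zP_k+\sum_j\Big(\frac{L_j^2}2-h_jL_j\Big)+\frac Q2 .
\]
Therefore $B-B^*\leq\frac12\sum_j\big(R_j-(L_j-h_j)^2\big)$. Equation~(\ref{eq:B}) also gives $B\geq\sum_j(h_j^2/2+h_jO_j+R_j)$. Combining these bounds,
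\[
(1-\kappa)B-B^*\leq\sum_j\Big[\Big(\frac12-\kappa\Big)O_j^2-\frac12\big((O_j-h_j)^+\big)^2-\kappa h_jO_j-\frac\kappa2h_j^2\Big].
\]
If $O_j\leq h_j$, the $j$th term is at most $\frac{1-5\kappa}2O_j^2\leq0$. Otherwise it equals $-\kappa O_j^2+(1-\kappa)h_jO_j-\frac{1+\kappa}2h_j^2$. This is nonpositive because the discriminant $1-4\kappa-\kappa^2$ is zero.

For tightness, take one worker with $x_1=1/(2k)$ and $k$ workers with $x_j=1$. Take $k$ tasks of length $1/k$, followed by one of length $p=\frac{1+\sqrt5}2$, with $w_i=\tau_i$. An arbitrarily small change in the weights forces this order. LRF gives all short tasks to $u_1$ and starts the long task at time $1$. Another schedule gives the long task to $u_1$ and one short task to every other worker. As $k\to\infty$, the ratio of their costs tends to $\frac{1/2+p+p^2}{1+p^2}=\frac{3+\sqrt5}4$.
\end{proof}

\subsection{Online Task Scheduling}
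In the symmetric model we have $E[r_j]\leq2r_j$, so an optimal schedule for the expected times is $2$-competitive against the prophet. For general feedback delays, an assignment fixed in advance can lose a factor of $m$: take one very short task, with $\lambda_j=1$ and $d_j=0$ for all $j$.

CosMOS does not improve on the factor $2$. When it meets $u_j$, it runs LRF on the remaining tasks with $x_j=1/\lambda_j$ and gives $u_j$ its share. An unmet worker $u_k$ has $x_k=2/\lambda_k$ in the version of~\cite{Zhang2025}, and $x_k=2/\lambda_k-1/\lambda_j$ in the version of~\cite{Chen2025}.

\begin{thm}\label{thm:cosmos}
In the symmetric model, neither version of CosMOS is $c$-competitive against the prophet for any $c<2$.
\end{thm}
\begin{proof}
Take one task of weight $1$ and small length $\epsilon$, and $k$ workers of rate $1$. The prophet pays at most $1+1/k+\epsilon$ in expectation, and further workers can only help it.

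For the first version, add $k^2$ workers of rate $(1+\epsilon)/2$. With probability tending to $1$ as $k\to\infty$, one of them is met first, and it receives the task. For the second version, add instead one worker of rate $1+\epsilon$. That worker always receives the task. In both cases the expected cost is at least $\frac2{1+\epsilon}-o(1)$. Let $k\to\infty$ and then $\epsilon\to0$.
\end{proof}

\section{Online Algorithm with Forecast-based Approach}\label{sec:alg}
The Forecast-based Largest-Ratio-First (FLRF) algorithm uses a forecast $\Phi_V(v)$. It bounds the expected further delay of a task that is kept, when $V$ is the set of unmet workers and the kept tasks ahead of it have total service time $v$.

Define thresholds $\theta_1(V)$ and $\theta_2(V)$ as the unique solutions of
\begin{equation}\label{eq:theta}
\Lambda_V(\theta_1(V))=1,\qquad
\sum_{j\in V}\lambda_j\big(\theta_2(V)-\max\{d_j,\theta_1(V-j)\}\big)^+=1,
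\end{equation}
with $\theta_1(\emptyset)=\infty$ and $\theta_2(V)=\infty$ for $|V|\leq1$. Fix $t=\theta_1(\U)$ for the whole run. For $x\geq t$, let
\[
N_V(x)=\int_t^x\big(G_V(y)-1\big)\,dy .
\]
For $v\geq0$, the forecast is $\Phi_V(v)=\min\{\Phi^1_V(v),\Phi^2_V(v),\Phi^3_V(v)\}$, where
\[
\Phi^1_V(v)=\theta_1(V)+v,\qquad
\Phi^2_V(v)=\frac{\theta_1(V)+\theta_2(V)+v}2,\qquad
\Phi^3_V(v)=\inf\{x\geq t:N_V(x)>v\},
\]
and $\inf\emptyset=\infty$. The three terms correspond to clearing the work $v$ with one worker, with two workers, and with one worker fewer than the expected number available. Note that $\Phi_\emptyset=\infty$. Since $N_V$ is convex and $N_V(t)=0$, for every $x\geq t$ we have
\begin{equation}\label{eq:test}
x\leq\Phi_V^3(v)\iff N_V(x)\leq v .
\end{equation}

\begin{algorithm}
\caption{The FLRF Algorithm}\label{alg:flrf}
\begin{algorithmic}[1]
\STATE $V=\U$; $t=\theta_1(\U)$
\WHILE{$u_0$ meets a worker $u_j\in V$}
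  \STATE $V=V-j$; $\ell=0$; $v=0$
  \FOR{each unassigned task $s_i$, in increasing order of $i$}
    \IF{$d_j+\ell\leq\Phi_V(v)$}
      \STATE Append $s_i$ to the batch of $u_j$; $\ell=\ell+\tau_i$
    \ELSE
      \STATE Keep $s_i$; $v=v+\tau_i$
    \ENDIF
  \ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:flrf} hands over a task exactly when its delay with the present worker is no larger than its forecast. The last worker receives all remaining tasks. At each meeting, the thresholds are found from piecewise linear equations in $O(m^2)$ operations. The function $N_V$ has a closed form, so by~(\ref{eq:test}) each comparison takes $O(m)$ operations. The total is $O(n\log n+m^2(m+n))$ arithmetic operations and evaluations of the exponential function.

We first record three properties of the thresholds.

\begin{lem}\label{lem:theta}
Let $j\in V$.
\begin{itemize}
\item[(a)] $\theta_1(V)\leq\theta_1(V-j)$, with equality if $d_j\geq\theta_1(V)$. Hence $\min\{d_j,\theta_1(V-j)\}=\min\{d_j,\theta_1(V)\}$.
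\item[(b)] $\theta_1(V-j)\leq\theta_2(V)$.
\item[(c)] If $d_j\geq\theta_2(V)$, then $\theta_2(V-j)=\theta_2(V)$.
\end{itemize}
\end{lem}
\begin{proof}
Part (a) is immediate from~(\ref{eq:theta}).

For (b), assume $|V|\geq2$. Let $q_k$ and $g_k$ be the terms of worker $k$ in the first and second equations of~(\ref{eq:theta}), so that $\sum_kq_k=\sum_kg_k=1$. By (a), we have $\theta_2(V)>\theta_1(V)$ and $q_k+g_k\leq\lambda_k(\theta_2(V)-d_k)^+$. Suppose that $\theta_1(V-j)>\theta_2(V)$. Then $g_j=0$, so $\Lambda_{V-j}(\theta_2(V))\geq2-q_j\geq1$. This means $\theta_1(V-j)\leq\theta_2(V)$, a contradiction.

For (c), let $k\in V-j$. By (b), $d_j\geq\theta_1(V-k)$. By (a), $\theta_1(V-k-j)=\theta_1(V-k)<\infty$, and in particular $|V-j|\geq2$. Since $g_j=0$, the number $\theta_2(V)$ solves the equation defining $\theta_2(V-j)$.
\end{proof}

The next lemma says that meetings lower the forecast at an expected rate of at least one, however the work ahead is split.

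\begin{lem}\label{lem:drift}
For $V\neq\emptyset$, $v\geq0$ and $j\in V$, let $\Psi_j=\sup_{0\leq\ell\leq v}\min\{d_j+\ell,\Phi_{V-j}(v-\ell)\}$. Then
\[
\sum_{j\in V}\lambda_j\big(\Phi_V(v)-\Psi_j\big)\geq1 .
\]
\end{lem}
\begin{proof}
Write $\theta_1=\theta_1(V)$ and $\theta_2=\theta_2(V)$. We distinguish cases according to the term that attains the finite minimum $\Phi_V(v)$.

\textit{Case 1: $\Phi_V(v)=\Phi^1_V(v)$.} By Lemma~\ref{lem:theta}(a), $\Psi_j\leq\min\{d_j,\theta_1\}+v$. The sum is therefore at least $\Lambda_V(\theta_1)=1$.

\textit{Case 2: $\Phi_V(v)=\Phi^2_V(v)$.} By~(\ref{eq:theta}), it suffices to prove
\begin{equation}\label{eq:case2}
2\big(\Phi_V(v)-\Psi_j\big)\geq(\theta_1-d_j)^++\big(\theta_2-\max\{d_j,\theta_1(V-j)\}\big)^+ .
\end{equation}
If $d_j\geq\theta_2$, the right side is zero, and Lemma~\ref{lem:theta} gives $\Psi_j\leq\Phi^2_{V-j}(v)=\Phi^2_V(v)$. If $d_j<\theta_2$, we bound the minimum of $d_j+\ell$ and $\Phi^1_{V-j}(v-\ell)$ by their average. With Lemma~\ref{lem:theta}(a), this gives
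\[
2\Psi_j\leq d_j+\theta_1(V-j)+v=\min\{d_j,\theta_1\}+\max\{d_j,\theta_1(V-j)\}+v .
\]
The maximum is at most $\theta_2$ by Lemma~\ref{lem:theta}(b), so~(\ref{eq:case2}) follows.

\textit{Case 3: $\Phi_V(v)=\Phi^3_V(v)$.} Take any $x>\Phi_V(v)$. Then $N_V(x)>v\geq0$, so $G:=G_V(x)>1$. Put
\[
a_j=x-\frac{F_j(x)}{\lambda_jG},\qquad\text{so that}\qquad\sum_{j\in V}\lambda_j(x-a_j)=1 .
\]
We show that $\Psi_j\leq a_j$. The lemma then follows by letting $x$ decrease to $\Phi_V(v)$.

If $d_j\geq x$, then $a_j=x$ and $N_{V-j}(x)=N_V(x)>v$. Hence $\Psi_j\leq\Phi^3_{V-j}(v)\leq a_j$.

Now let $d_j<x$. Only values $\ell\in[0,v]$ with $d_j+\ell>a_j$ need to be considered. We have
\[
\int_t^xF_j(y)\,dy\leq\int_{d_j}^xF_j(y)\,dy=x-d_j-\frac{F_j(x)}{\lambda_j}=x-d_j-G\,(x-a_j).
\]
Let $a=\max\{a_j,t\}$. The slope of $N_{V-j}$ on $[t,x]$ is at most $G-1$, so
\begin{align*}
N_{V-j}(a)&\geq N_V(x)-\int_t^xF_j(y)\,dy-(G-1)(x-a_j)\\
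&>v-(a_j-d_j)>v-\ell\geq0 .
\end{align*}
Since $N_{V-j}(t)=0$, this forces $a=a_j$. Thus $\Phi^3_{V-j}(v-\ell)\leq a_j$, as required.
\end{proof}

\begin{thm}\label{thm:forecast}
Under Algorithm~\ref{alg:flrf}, every task satisfies $E[C_i]\leq\Phi_{\U}(P_{i-1})+\tau_i$.
\end{thm}
\begin{proof}
Consider time zero or the moment just after a meeting. Suppose that $s_i$ is unassigned, the set of unmet workers is $V$, and the unassigned tasks of smaller index have total service time $v$. Then $V\neq\emptyset$. We prove by induction on $|V|$ that the conditional expected time remaining until $C_i-\tau_i$ is at most $\Phi_V(v)$.

Let $\lambda(V)=\sum_{j\in V}\lambda_j$. By memorylessness, the next meeting occurs after expected time $1/\lambda(V)$, and it is with $u_j$ with probability $\lambda_j/\lambda(V)$. When $s_i$ is examined at that meeting, work $\ell$ has been handed over and work $v-\ell$ has been kept, for some $\ell\in[0,v]$.

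If $s_i$ is handed over, its expected further delay is $d_j+\ell$. If it is kept, which requires $|V|\geq2$, this delay is at most $\Phi_{V-j}(v-\ell)$ by induction. The algorithm chooses the smaller of the two bounds. The expected remaining time is thus at most $(1+\sum_j\lambda_j\Psi_j)/\lambda(V)$, which is at most $\Phi_V(v)$ by Lemma~\ref{lem:drift}.
\end{proof}

\section{Competitive Analysis}\label{sec:analysis}

\subsection{A Lower Bound on the Prophet's Cost}
We measure the prophet's schedule from the random time $\rho=\min\{t,r_1,\ldots,r_m\}$. For $h\geq0$, define
\[
K(h)=E\big[\,|\{j:r_j\leq\rho+h\}|\,\big],\qquad
M(h)=\int_0^hK(y)\,dy=E\Big[\sum_j(\rho+h-r_j)^+\Big].
\]
Thus $M(h)$ is the expected processing capacity available up to time $\rho+h$. The function $K$ is nondecreasing, and $K(0)=\Pr[\min_jr_j\leq t]=\beta>0$. Hence $M$ is a convex increasing bijection of $[0,\infty)$. Its inverse $X=M^{-1}$ is concave and increasing. Put
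\[
\bar X_i=\frac1{\tau_i}\int_{P_{i-1}}^{P_i}X(v)\,dv .
\]
Let $C_i^*$ be the completion times in an optimal schedule for $r$, and let $y_i=E[C_i^*-\rho]-\tau_i/2$.

\begin{lem}\label{lem:prophet}
We have (a) $t\leq\alpha E[\rho]$; (b) $y_i\geq\tau_i/2$ for all $i$; and (c) $\sum_{i\leq k}\tau_iy_i\geq\sum_{i\leq k}\tau_i\bar X_i$ for all $k$.
\end{lem}
\begin{proof}
The function $\Lambda_{\U}$ is convex, with $\Lambda_{\U}(0)=0$ and $\Lambda_{\U}(t)=1$. Therefore
\[
E[\rho]=\int_0^te^{-\Lambda_{\U}(x)}dx\geq\int_0^te^{-x/t}dx=\beta t,
\]
which is (a). Part (b) holds because no task starts before $\rho$.

For (c), the amount of $s_i$ still unprocessed at time $\rho+h$, integrated over $h\geq0$, equals $\tau_i(C_i^*-\rho-\tau_i/2)$. The total unprocessed amount of the first $k$ tasks at that time is at least $P_k-\sum_j(\rho+h-r_j)^+$. Taking expectations and restricting the integral to $h\leq X(P_k)$ gives
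\[
\sum_{i\leq k}\tau_iy_i\geq\int_0^{X(P_k)}\big(P_k-M(h)\big)\,dh=\int_0^{P_k}X(v)\,dv .\qedhere
\]
\end{proof}

\subsection{Comparing the Forecast with the Lower Bound}
Losing one worker is most costly when few workers are available. The following lemma controls this range. It shows that the prophet has little extra capacity before the online algorithm can count on a second worker.

\begin{lem}\label{lem:second}
If $m\geq2$ and $\delta=\theta_2(\U)-t$, then $M(\beta\delta)\leq\delta$.
\end{lem}
\begin{proof}
Since $\delta>0$, we may rescale time so that $\delta=1$. Let $A=\{j:d_j<t\}$. For $j\in A$, put $q_j=\lambda_j(t-d_j)$ and $\epsilon_j=\theta_1(\U-j)-t$. Then $\sum_{j\in A}q_j=1$, and $\epsilon_j\in[0,1]$ by Lemma~\ref{lem:theta}.

Number the workers so that $u_1\in A$ has the largest rate in $A$. Write $\lambda=\lambda_1$, $q=q_1$, $\epsilon=\epsilon_1$ and $\mu=\sum_{j\in A-1}\lambda_j$. Define
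\[
I(h)=\Lambda_{\U-1}(t+h)-\Lambda_{\U-1}(t).
\]
This function is convex and nondecreasing, with $I(0)=0$, $I(h)\geq\mu h$ and $I(\epsilon)=q$.

\textit{Step 1: a bound on the rates.} For $j\in A-1$, the function $\Lambda_{\U-j}$ rises by $q_j$ on $[t,t+\epsilon_j]$, and its slope there is at least $\lambda\geq\lambda_j$. Hence $\lambda_j\epsilon_j\leq q_j$. The equation defining $\theta_2(\U)$ reads
\[
\lambda(1-\epsilon)+I(1)-\sum_{j\in A-1}\lambda_j\epsilon_j=1 .
\]
Consequently,
\begin{equation}\label{eq:rates}
\lambda(1-\epsilon)+I(1)\leq2-q .
\end{equation}

\textit{Step 2: a bound on $K$.} Let $\rho_j=\min\{t,\min_{k\neq j}r_k\}$, which is independent of $r_j$. Then
\[
K(h)=\beta+\sum_j\Pr[\rho_j<r_j\leq\rho_j+h].
\]
The density of $r_j$ at $x$ is at most $\lambda_j\mathbf 1[x>d_j]$, and this bound is nondecreasing in $x$. Since $\rho_j\leq t$, the terms with $j\neq1$ sum to at most $I(h)$.

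We split the term $j=1$ into two parts. The event $\rho_1=t$ contributes $e^{-(1-q)}e^{-q}(1-e^{-\lambda h})$. On $[0,t)$, the variable $\rho_1$ has density at most $\mu$ and total mass $1-e^{-(1-q)}\leq1-q$. Also, $r_1$ has density at most $\lambda$. Hence the event $\rho_1<t$ contributes at most $\min\{\lambda h,\mu h,1-q\}$. Altogether,
\begin{equation}\label{eq:K}
K(h)\leq1-e^{-1-\lambda h}+I(h)+\min\{\lambda h,\mu h,1-q\}.
\end{equation}

\textit{Step 3: integration.} Suppose first that $\lambda\leq6$. We have
\[
\min\{\lambda,\mu\}\leq\lambda(1-\epsilon)+\mu\epsilon\leq\lambda(1-\epsilon)+q,
\]
so~(\ref{eq:rates}) gives $\min\{\lambda,\mu\}+I(1)\leq2$. For $h\leq1$, convexity gives $I(h)\leq hI(1)$, and~(\ref{eq:K}) yields $K(h)\leq1+2h-e^{-1-6h}$. Hence
\[
M(\beta)\leq\beta+\beta^2-\frac{1-e^{-6\beta}}{6e}<0.98 .
\]

Suppose next that $\lambda>6$. Since $I(1)\geq I(\epsilon)=q$, inequality~(\ref{eq:rates}) gives $\epsilon\geq\frac{2+q}3>\beta$. For $h\leq\beta$, convexity therefore gives
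\[
\mu h\leq I(h)\leq\frac{qh}\epsilon\leq\frac{3q}{2+q}\,h .
\]
If $q\leq\frac34$, then~(\ref{eq:K}) gives $K(h)\leq1+\frac{18}{11}h$, so $M(\beta)\leq\beta+\frac9{11}\beta^2<0.96$. If $q>\frac34$, then~(\ref{eq:K}) gives $K(h)\leq\frac54+h$, so $M(\beta)\leq\frac54\beta+\frac12\beta^2<0.991$.
\end{proof}

We can now compare the forecast with $X$ in two ways. The first comparison allows the capacity of one extra worker, and the second allows a factor $\alpha$.

\begin{lem}\label{lem:compare}
Let $v\geq0$ and $z=\Phi_{\U}(v)-t$. Then $z\geq0$, and
\[
\text{(a)}\quad z\leq X(v+z),\qquad\qquad\text{(b)}\quad z\leq\alpha X(v).
\]
\end{lem}
\begin{proof}
All three terms of $\Phi_{\U}(v)$ are at least $t$, so $z\geq0$. Since $\rho\leq t$, we have $K(h)\leq G_{\U}(t+h)$. By~(\ref{eq:test}),
\[
M(z)-z\leq N_{\U}(t+z)\leq v,
\]
which is (a).

For (b), we must show that $M(\beta z)\leq v$. The term $\Phi^1$ gives $z\leq v$. If $m=1$, then $K\leq1$, and the claim follows. Let $m\geq2$ and $\delta=\theta_2(\U)-t$. The term $\Phi^2$ gives $2z-\delta\leq v$. There are three cases.

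If $z\leq\delta$, then Lemma~\ref{lem:second} and the convexity of $M$ give $M(\beta z)\leq z\leq v$.

If $z>\delta$ and $K(\beta z)\leq2\alpha$, then $M(\beta z)\leq M(\beta\delta)+2(z-\delta)\leq2z-\delta\leq v$.

If $K(\beta z)>2\alpha$, then $M(\beta z)\leq M(z)-2\alpha(1-\beta)z\leq M(z)-z\leq v$, because $2\alpha(1-\beta)=\alpha\gamma>1$.
\end{proof}

\subsection{Accounting for Indivisible Tasks}
Let $z_i=\Phi_{\U}(P_{i-1})-t$. We charge $z_i+\tau_i$ to a mixture of the lower bounds (c) and (b) of Lemma~\ref{lem:prophet}, with proportions $c_i$ and $1-c_i$. Bound (c) holds only for prefixes, so the $c_i$ must be nonincreasing. We obtain this property by deriving them from the slopes of the concave function $X$.

\begin{lem}\label{lem:task}
There are numbers $1\geq c_1\geq\cdots\geq c_n>0$ such that, for all $i$,
\[
z_i+\tau_i\leq\alpha\Big(c_i\bar X_i+\Big(1-\frac{c_i}2\Big)\tau_i\Big).
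\]
\end{lem}
\begin{proof}
Let $X'_-$ and $X'_+$ denote the one-sided derivatives of $X$. Define
\[
\hat\sigma_i=\begin{cases}\big(X(P_i)-X(P_{i-1})\big)/\tau_i&\text{if }\tau_i\leq\frac43z_i,\\[2pt] X'_-(P_i)&\text{otherwise,}\end{cases}
\qquad\sigma_i=\min\{\hat\sigma_i,1-\gamma\},\qquad c_i=\frac\gamma{1-\sigma_i}.
\]
By concavity, $0\leq X'_-(P_i)\leq\hat\sigma_i\leq X'_+(P_{i-1})$. Hence the sequences $\hat\sigma_i$, $\sigma_i$ and $c_i$ are nonincreasing, and $c_i\in[\gamma,1]$. We claim that
\begin{equation}\label{eq:task}
(1-\sigma_i)z_i\leq\alpha\gamma\Big(\bar X_i-\frac{\sigma_i\tau_i}2\Big).
\end{equation}
Since $c_i\sigma_i=c_i-\gamma$, the claim says that $z_i\leq\alpha\big(c_i\bar X_i-(c_i-\gamma)\tau_i/2\big)$. Adding $\tau_i=\alpha(1-\gamma/2)\tau_i$ then proves the lemma.

To prove~(\ref{eq:task}), write $v=P_{i-1}$ and $x_0=X(v)$, and drop the index $i$. The function $\phi(y)=X(v+y)-\sigma y$ is concave on $[0,\tau]$. It satisfies $\phi(0)=x_0$, and its mean on this interval is $\bar\phi=\bar X-\sigma\tau/2$. Lemma~\ref{lem:compare} gives $X(v+z)\geq z$ and $z\leq\alpha x_0$.

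\textit{Case 1: $\tau\leq\frac43z$.} Here $\phi(\tau)\geq\phi(0)$, so $\bar\phi\geq x_0$. If $\sigma=1-\gamma$, then $(1-\sigma)z=\gamma z\leq\alpha\gamma x_0$. Otherwise $\sigma=\hat\sigma$, and concavity gives
\[
\sigma\geq\frac{X(v+\frac43z)-x_0}{\frac43z}\geq\frac{3(z-x_0)}{4z}.
\]
Since $\frac{\alpha+3}4<1.146<\alpha\gamma$, we obtain
\[
(1-\sigma)z\leq\frac{z+3x_0}4\leq\frac{\alpha+3}4\,x_0\leq\alpha\gamma x_0 .
\]

\textit{Case 2: $\tau>\frac43z$.} Here $\sigma\leq X'_-(v+\tau)$, so $\phi$ is nondecreasing on $[0,\tau]$. Let $H=(1-\sigma)z$. Then $\phi(0)\geq\beta H$ and $\phi(z)\geq H$. Using concavity on $[0,z]$ and monotonicity on $[z,\tau]$,
\[
\bar\phi\geq\frac1\tau\Big(\frac{1+\beta}2Hz+H(\tau-z)\Big)=H\Big(1-\frac z{2e\tau}\Big)\geq H\Big(1-\frac3{8e}\Big).
\]
Finally, $\alpha\gamma(1-\frac3{8e})>1.163\cdot0.862>1$, so $H\leq\alpha\gamma\bar\phi$.
\end{proof}

The following theorem is our main result.

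\begin{thm}\label{thm:main}
In the model of Section~\ref{sec:prelim}, for all weights, service times, meeting rates and mean feedback delays, Algorithm~\ref{alg:flrf} satisfies
\[
E[WCT_{FLRF}]\leq\frac e{e-1}\,E[\OPT(r)] .
\]
\end{thm}
\begin{proof}
The sequence $c_iw_i/\tau_i$ is nonincreasing. Lemma~\ref{lem:prophet}(c) and Fact~\ref{fact:abel} therefore give
\begin{equation}\label{eq:prefix}
\sum_iw_ic_i\bar X_i\leq\sum_iw_ic_iy_i .
\end{equation}
We conclude that
\begin{align*}
E[WCT_{FLRF}]&\leq\sum_iw_i(t+z_i+\tau_i)&&\text{by Theorem~\ref{thm:forecast}}\\
&\leq\alpha\sum_iw_i\Big(E[\rho]+c_i\bar X_i+\Big(1-\frac{c_i}2\Big)\tau_i\Big)&&\text{by Lemmas~\ref{lem:prophet}(a) and~\ref{lem:task}}\\
&\leq\alpha\sum_iw_i\Big(E[\rho]+c_iy_i+(1-c_i)\frac{\tau_i}2+\frac{\tau_i}2\Big)&&\text{by~(\ref{eq:prefix})}\\
&\leq\alpha\sum_iw_i\Big(E[\rho]+y_i+\frac{\tau_i}2\Big)&&\text{by Lemma~\ref{lem:prophet}(b).}
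\end{align*}
The last expression equals $\alpha\sum_iw_iE[C_i^*]=\alpha E[\OPT(r)]$.
\end{proof}

\section{Lower Bounds and Discussion}\label{sec:lower}

\subsection{The Prophet}
The next theorem shows that Theorem~\ref{thm:main} is tight. Tightness needs only one worker who returns results immediately. All other workers follow the symmetric model.

\begin{thm}\label{thm:lower}
With arbitrary mean feedback delays, no online algorithm, deterministic or randomized, is $c$-competitive against the prophet for any $c<\frac e{e-1}$. In the symmetric model, none is $c$-competitive for any $c<\frac{2e}{2e-1}$.
\end{thm}
\begin{proof}
Take one task of weight $1$ and length $\tau$, and fix $d\in\{0,\frac12\}$. Let $d_1=d$ and $\lambda_1=\frac1{1-d}$, and let $\lambda_j=d_j=1$ for $j\geq2$. The instance with $d=\frac12$ is symmetric.

Suppose that the task is unassigned and that $u_1$ and $k$ other workers are unmet. We show by induction on $k$ that every algorithm has expected further delay at least $1$. If $u_1$ is met next, the expected delay after that meeting is at least $d$. If another worker is met next, it is at least $1$, either because the task is handed over or by induction. Including the wait for the meeting, the expected delay is at least
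\[
\frac{1+\lambda_1d+k}{\lambda_1+k}=1 .
\]
On the other hand, $\min_jr_j\leq\min\{T_1+d,1\}+\min_{j\geq2}T_j$. Hence
\[
E[\OPT(r)]\leq d+(1-d)\beta+\frac1{m-1}+\tau .
\]
As $m\to\infty$ and $\tau\to0$, the right side tends to $1-\frac1e$ for $d=0$ and to $1-\frac1{2e}$ for $d=\frac12$.
\end{proof}

\subsection{The Omniscient Scheduler}
The benchmark of~\cite{Chen2025} also knows the feedback delays. The following theorem determines the order of the best ratio against it.

\begin{thm}\label{thm:omni}
Suppose that the $T'_j$ are independent and exponential with rates $\lambda_j$. Against the omniscient scheduler, Algorithm~\ref{alg:flrf} is $3.4\sqrt m$-competitive on instances with $m$ workers, and no online algorithm is $0.4\sqrt m$-competitive on such instances.
\end{thm}
\begin{proof}
The variables $\Gamma_j=\lambda_j(T_j+T'_j)$ are independent with density $xe^{-x}$. Let $\bar r_j=E[r_j]=2/\lambda_j$ and $Z=\min\{1,\min_j\Gamma_j/2\}$. Since $T_j+T'_j\geq Z\bar r_j$ and $Z\leq1$, we have $\OPT(T+T')\geq Z\cdot\OPT(\bar r)$. A union bound gives $\Pr[Z\leq x]\leq2mx^2$ for $0\leq x<1$, so
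\[
E[Z]\geq\int_0^{1/\sqrt{2m}}(1-2mx^2)\,dx=\frac2{3\sqrt{2m}} .
\]
The prophet may always use a schedule that is optimal for $\bar r$, so $E[\OPT(r)]\leq\OPT(\bar r)$. By Theorem~\ref{thm:main}, the ratio of Algorithm~\ref{alg:flrf} is at most $\frac32\alpha\sqrt{2m}<3.4\sqrt m$.

For the lower bound, take one task of weight $1$ and length $\tau$, and let all rates be $1$. Every online algorithm pays an expected feedback delay of $1$, while the omniscient scheduler pays $\tau+\min_j\Gamma_j$ in total. Let $g(x)=x-\ln(1+x)$. Since $\Pr[\Gamma_j>x]=e^{-g(x)}$, the variable $Y=g(\min_j\Gamma_j)$ is exponential with rate $m$. The inequality $e^{\sqrt{2y}}\geq1+\sqrt{2y}+y$ gives $g(\sqrt{2y}+y)\geq y$, and so $\min_j\Gamma_j\leq\sqrt{2Y}+Y$. By Jensen's inequality,
\[
E\big[\min_j\Gamma_j\big]\leq\sqrt{\frac2m}+\frac1m\leq\frac{1+\sqrt2}{\sqrt m}.
\]
As $\tau\to0$, the resulting lower bound on the ratio tends to $(\sqrt2-1)\sqrt m>0.4\sqrt m$.
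\end{proof}

The ratio stated in~\cite[Theorem~3.2]{Chen2026} stays bounded when all rates are equal. The instance above shows that this ratio cannot apply to an omniscient scheduler that is charged its realized contact times.

\section{Concluding Remarks}\label{sec:conclusion}
For workers of equal speed with independent exponential meeting times and arbitrary mean feedback delays, knowing the first meetings in advance is worth a factor of exactly $\frac e{e-1}$ in the worst case. A deterministic list algorithm attains this factor without solving a linear program. In the symmetric model with independent exponential feedback delays, knowing those delays as well is worth $\Theta(\sqrt m)$. Offline, the ratio of LRF is exactly $\frac{3+\sqrt5}4$.

Some assumption on the meeting times is necessary. Suppose that $u_1$, with $d_1=1$, is met at time $0$. Suppose that $u_2$, with $d_2=0$, is met at time $\epsilon$ with probability $1-\epsilon$ and at time $1/\epsilon$ otherwise. For one task of weight $1$ and length $\epsilon$, every online algorithm pays at least $1$ in expectation, while the prophet pays at most $3\epsilon$.

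Two directions remain open. The first is the exact constant in the symmetric model, which we have only placed between $\frac{2e}{2e-1}$ and $\frac e{e-1}$. The second is whether the ratio $\frac e{e-1}$ extends to workers of different speeds, or to meeting times with increasing hazard rates.

\end{document}
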